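# The Utility Cost of Privacy Amplification for Arbitrary LDP Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy must be given up to strengthen an arbitrary $\varepsilon$-LDP mechanism by post-processing its reports, without access to the private data. For every sub-Gaussian statistic, in every dimension, we construct a channel that achieves Rényi-LDP of order $\alpha$ and level $\varepsilon'$ and admits an unbiased estimator with covariance $O(\alpha\varepsilon/\varepsilon')$ times the original variance proxy. The channel maps the reports to Gaussian space by a martingale coupling and then applies Ornstein–Uhlenbeck noise. If the variance proxy may grow without bound in the tails, however slowly, the worst-case cost becomes exponential in $\varepsilon$. For a pure LDP target it equals $\big((e^\varepsilon-1)/(e^{\varepsilon'}-1)\big)^2$ exactly, even for sub-Gaussian statistics. For $\varepsilon\ge3$ and $\varepsilon'\le1$, our upper and lower bounds match up to universal constants at every order $\alpha\ge2$.

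## I. Introduction

Reports collected under local differential privacy (LDP) can become more private when they are processed further. Grosse, Saeidian, Oechtering and Skoglund [1] study this *privacy amplification* for channels with no LDP guarantee of their own. They show that sparse channels amplify randomized response, and they suggest that systems deployed with a large $\varepsilon$ might be repaired by post-processing at little loss of utility.

Their bounds concern privacy alone. Since a constant channel amplifies perfectly, the suggestion depends on a second question: *given an arbitrary $\varepsilon$-LDP mechanism, how much accuracy must any channel sacrifice to bring its guarantee down to $\varepsilon'$?*

We answer this question for the unbiased estimation of vector-valued statistics, which includes frequency estimation, mean estimation and linear queries. The cost of a channel is the covariance of the best estimator after post-processing, for a statistic normalized to unit scale. Throughout, let

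$$T:=\frac{e^\varepsilon-1}{e^{\varepsilon'}-1}.$$

For $\varepsilon\ge3$ and $\varepsilon'\le1$, where $T$ is of order $e^\varepsilon/\varepsilon'$, the optimal worst-case costs are as follows.

| Statistics to be preserved | Rényi-LDP, $2\le\alpha<\infty$ | Pure LDP |
|---|---|---|
| Sub-Gaussian | $\Theta(\min\{\alpha\varepsilon/\varepsilon',\,T^2\})$ | exactly $T^2$ |
| Any heavier tail profile, or arbitrary | $\Theta(\min\{\alpha T,\,T^2\})$ | exactly $T^2$ |

### A. Contributions

- In Section III, we find the exact cost of a pure LDP target.
- In Section IV, we show that every sub-Gaussian statistic is preserved by a channel that satisfies a dimension-free strong data processing inequality (SDPI) for Rényi-divergence. As consequences:
  - the cost is linear in $\varepsilon$, with no structural assumption on the mechanism;
  - an SDPI of this kind characterizes the sub-Gaussian constant;
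  - pure LDP on a finite input alphabet costs only logarithmically in the alphabet size.
- In Section V, we give a channel that preserves all statistics of an arbitrary mechanism at once.
- In Section VI, we show that these constructions are optimal at every order $\alpha\ge2$, and we apply them to mean estimation.

### B. Related Work

Amplification by post-processing is bounded through contraction coefficients in [1]–[4]. These works do not determine the best utility for a given amplification. Channels that move between privacy levels are known for particular mechanisms, including randomized response [5], the Laplace mechanism [6] and diffusions [3]. Post-processing of the discrete Laplace mechanism is studied in [7]. A black-box transformation in [8, Lemma 4.1] amplifies pure central privacy and retains directional correlation when the mechanism has exponentially small failure probability. The design of a channel for a fixed joint distribution is studied as a privacy funnel in [9], [10]. To our knowledge, no earlier result gives a dimension-free cost that is subexponential in $\varepsilon$ for a comparably general class of mechanisms at an order $\alpha>1$.

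Our main construction combines two existing tools. One is van Handel's convex-order form [11] of Talagrand's comparison theorem [12]. The other is Gaussian hypercontractivity [13], [14], whose use for the decay of Rényi-divergence is well known; see, e.g., [15]. What is new is to use the first tool to make the second available for arbitrary report distributions. The channel in Section III uses the privacy blanket of [16]. The channel in Section V uses the familiar idea of hiding a report among independent samples, as in the analysis of shuffling [16], [17].

## II. Preliminaries

We consider the Markov chain $W-X-Y$. The private value $W$ and the report $X$ take values in finite sets $\mathcal W$ and $\mathcal X$. The mechanism $M$ has rows $P_w:=P_{X|W=w}$. The post-processing channel $K=P_{Y|X}$ may have any output space, and $KP$ denotes its output distribution on input $P$.

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\gamma$ is the standard Gaussian measure on $\mathbb R^r$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

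### A. Rényi-divergence and RLDP

The Rényi-divergence is $D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E_Q[(dP/dQ)^\alpha]$, extended by continuity to $\alpha\in\{1,\infty\}$. It is nondecreasing in $\alpha$, convex in $Q$, and satisfies the data processing inequality (DPI) [18]. Following [1], [19], let

$$\mathrm{RLDP}^{(\alpha)}(M):=\max_{w,w'}D_\alpha(P_w\|P_{w'}).$$

The order $\alpha=\infty$ gives pure LDP. All our mechanisms have rows with a common support, which we take to be $\mathcal X$.

A *reference distribution* $\mu$ is a convex combination of the rows, that is, the report distribution of some population. By convexity,

$$D_\alpha(P_w\|\mu)\le\mathrm{RLDP}^{(\alpha)}(M).\tag{1}$$

Expectations without a subscript are taken with $X\sim\mu$.

### B. The Cost of a Channel

**Definition 1 (Statistic).** A *statistic* is a map $\phi:\mathcal X\to\mathbb R^r$ with $\mathbb E\phi=0$ and $\mathbb E\phi\phi^{\mathsf T}\preceq I$. Given a nondecreasing $\omega:(0,\infty)\to[1,\infty]$, it has *tail profile* $\omega$ if

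$$\log\mathbb E\,e^{\langle u,\phi(X)\rangle}\le\tfrac12\|u\|^2\,\omega(\|u\|)\qquad\text{for all }u\ne0.$$

We call $\phi$ *sub-Gaussian* if this holds with $\omega\equiv1$. The profile $\omega\equiv\infty$ imposes no condition.

**Definition 2 (Cost).** The *cost* $c(K)$ of a channel for $(M,\mu,\phi)$ is the infimum of all $c$ for which some estimator $\psi(Y)$ satisfies

$$\mathbb E_{KP_w}\psi=\mathbb E_{P_w}\phi\quad\text{for all }w,\qquad\mathbb E\,\psi\psi^{\mathsf T}\preceq cI.$$

The worst-case cost of amplification is

$$c^*_{\alpha,\omega}(\varepsilon,\varepsilon'):=\sup_{M,\mu,\phi}\ \inf\big\{c(K):\ \mathrm{RLDP}^{(\alpha)}(K\circ M)\le\varepsilon'\big\}.$$

The supremum runs over all $\varepsilon$-LDP mechanisms, all reference distributions, and all statistics with profile $\omega$, in every dimension.

The channel may depend on $M$, $\mu$ and $\phi$. Averaging $cn$ processed reports gives the covariance guarantee of $n$ original reports. For a sub-Gaussian statistic, the unit of cost is the variance proxy, which can exceed the variance.

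For a given channel, let $\pi_y$ be the posterior of $X$ given $Y=y$ when $X\sim\mu$. Define

$$b(y):=\sum_x\pi_y(x)\phi(x),\qquad U_w(y):=\frac{dKP_w}{dK\mu}(y)=\sum_x\pi_y(x)\frac{P_w(x)}{\mu(x)}.\tag{2}$$

All our converses use the following Cramér–Rao bound.

**Lemma 3.** If each signed measure $\phi_i\mu$, $1\le i\le r$, is a linear combination of the rows $P_w$, then

$$c(K)\ge\frac{(\mathbb E\|\phi\|^2)^2}{r\,\mathbb E\|b\|^2}.$$

*Proof.* Unbiasedness extends linearly from the rows to $\phi_i\mu$, so $\mathbb E[\phi_i(X)\psi_i(Y)]=\mathbb E\phi_i^2$. Summing over $i$ gives $\mathbb E\|\phi\|^2=\mathbb E\langle b,\psi\rangle$. Now apply Cauchy–Schwarz and $\mathbb E\|\psi\|^2\le rc$. ∎

**Remark 4.** The matrix $\mathbb E\,bb^{\mathsf T}$ is the Fisher information of $Y$ at $\vartheta=0$ in the model $X\sim(1+\langle\vartheta,\phi\rangle)\mu$. In our examples, these are report distributions of populations for small $\vartheta$. Our converses therefore bound Fisher information and are not an artifact of requiring unbiasedness.

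## III. The Cost of Pure LDP

We begin with $\alpha=\infty$. Here a very simple channel is optimal in the worst case, and tail assumptions do not help.

**Theorem 5.** For all $0<\varepsilon'<\varepsilon$ and every profile $\omega$, we have $c^*_{\infty,\omega}(\varepsilon,\varepsilon')=T^2$.

*Proof.* For the upper bound, let

$$m(x):=\min_wP_w(x),\qquad\kappa:=\sum_xm(x),\qquad\lambda:=\frac1{1+(T-1)\kappa}\ge\frac1T.$$

The channel outputs $X$ with probability $\lambda$ and otherwise outputs a sample from $m/\kappa$. Then $KP_w=\lambda(P_w+(T-1)m)$. Since $m\le P_w\le e^\varepsilon m$, all likelihood ratios are at most $(e^\varepsilon+T-1)/T=e^{\varepsilon'}$.

The estimator $\psi(y)=\phi(y)/\lambda-(T-1)\sum_xm(x)\phi(x)$ is unbiased. Since $K\mu\le\lambda T\mu$, its covariance is at most $(T/\lambda)\,\mathbb E\phi\phi^{\mathsf T}\preceq T^2I$.

For the lower bound, let $\mathcal X=\{\pm1\}^r$, let $\mu$ be uniform, and let $\phi(x)=x$. This statistic is sub-Gaussian. Fix $\delta\in(0,1)$ and $\beta=2^{-j}$ with $1\le j\le r$. Take a finite $\delta$-net of the unit sphere that contains the coordinate vectors $e_i$. For each $u$ in the net, let $S_u$ consist of $\beta2^r$ points with the largest values of $\langle u,x\rangle$.

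The inputs are the pairs $(u,\sigma)$ with $\sigma\in\{\pm1\}^r$. Writing $\sigma x$ for the coordinatewise product, define

$$\frac{P_{u,\sigma}(x)}{\mu(x)}=\frac{1+(e^\varepsilon-1)\mathbf 1\{\sigma x\in S_u\}}{1+(e^\varepsilon-1)\beta}.$$

This mechanism is $\varepsilon$-LDP, and its rows average to $\mu$. Since $S_{e_i}\subseteq\{x_i=1\}$, the average of $\sigma_iP_{e_i,\sigma}$ over $\sigma$ is a nonzero multiple of $x_i\mu$. Hence Lemma 3 applies.

Suppose that $K\circ M$ is $\varepsilon'$-LDP. Then $U_w\le e^{\varepsilon'}$ almost surely, and (2) with $\sigma=(1,\dots,1)$ gives

$$\pi_y(S_u)\le1/T+e^{\varepsilon'}\beta.$$

By Hoeffding's inequality, every $x\notin S_u$ satisfies $\langle u,x\rangle\le\sqrt{2\log(1/\beta)}$. If $b(y)\neq0$, choose $u$ within distance $\delta$ of $b(y)/\|b(y)\|$. Then

$$(1-\delta)\|b(y)\|\le\langle u,b(y)\rangle\le\sqrt r\,\pi_y(S_u)+\sqrt{2\log(1/\beta)}.$$

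Lemma 3 now yields

$$c(K)\ge(1-\delta)^2\left(\frac1T+e^{\varepsilon'}\beta+\sqrt{\frac{2\log(1/\beta)}r}\right)^{-2}.\tag{3}$$

Let $r\to\infty$, and then let $\beta,\delta\to0$. ∎

**Remark 6.** The mechanism in the lower bound is a discrete analogue of PrivUnit [20], a standard mechanism for mean estimation. For $\varepsilon\ge3$ and $\beta\asymp e^{-\varepsilon}$, inequality (3) shows that halving $\varepsilon$ already costs $\gtrsim\min\{e^\varepsilon,r/\varepsilon\}$. By the next section, the same level at order $\alpha=2$ is reached at constant cost.

## IV. Strong Data Processing with a Gaussian Lift

Adding Gaussian noise directly to a sub-Gaussian statistic does not give dimension-free amplification. For example, let $X=(B,S)$, where $B\in\{0,1\}$ is a randomized response and $S$ is uniform on $\{\pm1\}^r$, and let $\phi=BS$. For $Z\sim\gamma$ and any fixed $\sigma$, the norm of $\phi+\sigma Z$ reveals $B$ as $r\to\infty$.

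We therefore first make the reference distribution exactly Gaussian, while preserving the statistic.

**Lemma 7 (Gaussian lift, from [11]).** There is a universal constant $C_0$ with the following property. If $\phi$ is sub-Gaussian under $\mu$, then some channel $\Lambda$ from $\mathcal X$ to $\mathbb R^r$, with output $G$, satisfies

$$\Lambda\mu=\gamma,\qquad\mathbb E[C_0G\mid X=x]=\phi(x)\quad\text{for all }x.$$

*Proof.* A short derivation from Talagrand's theorem is included in Appendix A. ∎

For $\theta\in(0,1)$, let $K_\theta$ apply $\Lambda$ and then release

$$Y=\theta G+\sqrt{1-\theta^2}\,Z,$$

where $Z\sim\gamma$ is independent. We use the estimator $\psi(Y)=C_0Y/\theta$.

Let $O_\theta f(y):=\mathbb E f(\theta y+\sqrt{1-\theta^2}Z)$ and $\|f\|_p:=(\int f^pd\gamma)^{1/p}$. For $f\ge0$ and $q\ge1$, the hypercontractive inequality of Nelson [13] and the reverse inequality of Borell [14] state that

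$$\|O_\theta f\|_q\le\|f\|_{1+\theta^2(q-1)},\qquad\|1/O_\theta f\|_q\le1/\|f\|_{1-\theta^2(q+1)}.\tag{4}$$

We use the second inequality only when $\theta^2(q+1)<1$.

**Theorem 8.** Let $\phi$ be sub-Gaussian under $\mu$. Then $\mathbb E[\psi\mid X=x]=\phi(x)$ for all $x$, and $\mathbb E\psi\psi^{\mathsf T}=C_0^2\theta^{-2}I$. For every distribution $P$ on $\mathcal X$ and every $\alpha\in(1,\infty)$,

$$D_\alpha(K_\theta P\|K_\theta\mu)\le\alpha\theta^2\,D_{1+(\alpha-1)\theta^2}(P\|\mu),\tag{5}$$

$$\mathbb E_{K_\theta P}\|\psi\|^2\le C_0^2\big(r\theta^{-2}+r+4D_1(P\|\mu)\big).\tag{6}$$

If $s:=2\alpha\theta^2\le1/2$, then for all $P$ and $Q$,

$$D_\alpha(K_\theta P\|K_\theta Q)\le s\,D_{1+s}(P\|\mu)+2s\,D_1(Q\|\mu).\tag{7}$$

*Proof.* The first two claims follow from Lemma 7 and $K_\theta\mu=\gamma$.

Let $f$ and $g$ be the densities of $\Lambda P$ and $\Lambda Q$ with respect to $\gamma$. Since $O_\theta$ is self-adjoint, $K_\theta P$ and $K_\theta Q$ have densities $O_\theta f$ and $O_\theta g$. For $p>0$ we have $\log\|f\|_p=\frac{p-1}pD_p(\Lambda P\|\gamma)$, and likewise for $g$. Thus (4) and the DPI for $\Lambda$ give

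$$\log\|O_\theta f\|_q\le\theta^2(q-1)\,D_{1+\theta^2(q-1)}(P\|\mu).\tag{8}$$

If $p:=1-\theta^2(q+1)\ge1/2$, they also give

$$\log\|1/O_\theta g\|_q\le\frac{1-p}p\,D_p(Q\|\mu)\le2\theta^2(q+1)\,D_1(Q\|\mu).\tag{9}$$

Taking $q=\alpha$ in (8) proves (5).

For (7), take $q=2\alpha-1$. Hölder's inequality with exponents $q/\alpha$ and $q/(\alpha-1)$ yields

$$D_\alpha(K_\theta P\|K_\theta Q)\le\frac\alpha{\alpha-1}\log\|O_\theta f\|_q+\log\|1/O_\theta g\|_q.$$

Now substitute (8) and (9), noting that $\theta^2(q+1)=s$.

Finally, the variational formula for relative entropy gives

$$\tfrac14\mathbb E_{\Lambda P}\|G\|^2\le D_1(P\|\mu)+\log\mathbb E_\gamma e^{\|G\|^2/4}=D_1(P\|\mu)+\tfrac r2\log2.$$

Since $\psi=C_0(G+\sqrt{\theta^{-2}-1}\,Z)$, this proves (6). ∎

Applying the theorem to the rows of a mechanism gives our main achievability result.

**Corollary 9 (Amplification at linear cost).** Suppose that $\mathrm{RLDP}^{(3/2)}(M)\le\varepsilon$ and that $\phi$ is sub-Gaussian under a reference distribution. Let $\alpha\in(1,\infty)$, $0<\varepsilon'\le\varepsilon$ and $\theta^2=\varepsilon'/(6\alpha\varepsilon)$. Then

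$$\mathrm{RLDP}^{(\alpha)}(K_\theta\circ M)\le\varepsilon',\qquad c(K_\theta)\le6C_0^2\,\alpha\varepsilon/\varepsilon'.$$

If $M$ is $\varepsilon$-LDP, then for every $\theta\in(0,1)$ the bound $\mathrm{RLDP}^{(\alpha)}(K_\theta\circ M)\le6\alpha\theta^2\varepsilon$ holds at all orders $\alpha>1$ simultaneously.

*Proof.* If $s\le1/2$, then (1) and (7) bound the guarantee by $3s\varepsilon=6\alpha\theta^2\varepsilon$. The stated choice of $\theta$ has $s\le1/3$. If $s>1/2$ and $M$ is $\varepsilon$-LDP, the DPI gives the bound $\varepsilon\le3s\varepsilon$. ∎

**Remark 10.** The channel depends on the mechanism only through $\mu$, and it converts a guarantee of order $3/2$ into one of any finite order. For uniform signs with $\phi(x)=x$, the lift is explicit: take $G_i=x_i|Z'_i|$ with $Z'\sim\gamma$, and replace $C_0$ by $\sqrt{\pi/2}$. In this case the Dobrushin coefficient of $K_\theta$ tends to one as $r\to\infty$. The amplification thus comes from restricting the input distributions, as proposed in [1].

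The next result shows that the sub-Gaussian constant is the correct scale for each individual statistic. Define the contraction coefficient

$$\eta_2(K,\mu):=\sup_{P\ne\mu}\frac{D_2(KP\|K\mu)}{D_2(P\|\mu)}.$$

**Corollary 11.** Let $\phi\neq0$ be centered, and let $\sigma$ be the least number for which $\phi/\sigma$ is sub-Gaussian. Let $A^*$ be the infimum of all $A$ such that, for every $\eta\in(0,1]$, there exist $K$ and $\psi$ with

$$\eta_2(K,\mu)\le\eta,\qquad\mathbb E[\psi\mid X]=\phi(X),\qquad\mathbb E\psi\psi^{\mathsf T}\preceq(A/\eta)I.$$

Then $A^*\asymp\sigma^2$.

*Proof.* Applying (5) to $\phi/\sigma$ with $\theta^2=\eta/2$ gives $A^*\le2C_0^2\sigma^2$.

Conversely, let $A$ be admissible and let $u$ be a unit vector. By Cauchy–Schwarz,

$$\langle u,\mathbb E_P\phi\rangle^2\le\frac A\eta\,\chi^2(KP\|K\mu)\le\frac A\eta\big(e^{\eta D_2(P\|\mu)}-1\big).$$

As $\eta\to0$, the right side tends to $A\,D_2(P\|\mu)$. For $t>0$, take $P$ to be $\mu$ conditioned on $\{\langle u,\phi\rangle\ge t\}$. This shows that the event has probability at most $e^{-t^2/A}$. For a centered vector, these tail bounds imply $\sigma^2\lesssim A$. ∎

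The lift also gives pure LDP when the input alphabet is not too large.

**Proposition 12.** Let $M$ be $\varepsilon$-LDP with $|\mathcal W|=d$, let $\phi$ be sub-Gaussian, and let $0<\varepsilon'\le1<\varepsilon$. Some channel makes $M$ satisfy $\varepsilon'$-LDP at cost $\lesssim\varepsilon\log(2dT)/\varepsilon'^2$.

*Proof.* Put $\ell=\log(4dT^4)$, $q=4\ell/\varepsilon'$ and $\theta^2=\varepsilon'^2/(64\varepsilon\ell)$. By (8) and (9), the densities $U_w$ of $K_\theta$ satisfy $\|U_w\|_q,\|1/U_w\|_q\le e^{\varepsilon'/4}$. By Markov's inequality, the set

$$B:=\{y:\ \max_w|\log U_w(y)|>\varepsilon'/2\}$$

has $\gamma(B)\le2de^{-\ell}=1/(2T^4)$. Choose one of the following actions uniformly at random.

1. Run $K_\theta$, and replace outputs in $B$ by $\perp$.
2. Output $\perp$.
3. Run the channel of Theorem 5, using a separate output alphabet.

Outputs other than $\perp$ have likelihood ratios at most $e^{\varepsilon'}$. The probability of $\perp$ lies between $1/3$ and $(1+e^\varepsilon\gamma(B))/3\le e^{\varepsilon'}/3$. Hence the system is $\varepsilon'$-LDP.

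The truncation removes $\phi'(x):=\mathbb E[\psi\mathbf 1_B\mid X=x]$ from the mean. For unit $u$, the Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E\langle u,\phi'\rangle^2\le C_0^2\theta^{-2}\sqrt{3\gamma(B)}.$$

The construction in Theorem 5 provides an unbiased estimator $\psi'$ of $\phi'$ whose second moment in direction $u$ is at most $T^2$ times this quantity, hence at most $2C_0^2\theta^{-2}$. Use $3\psi$ on the retained outputs of action 1, zero on $\perp$, and $3\psi'$ in action 3. This estimator is unbiased and has cost at most $9C_0^2\theta^{-2}$. ∎

Linear growth in $\log d$ cannot be avoided below the level $T^2$. Indeed, take $\delta=1/2$ and $\beta\asymp1/T$ in (3), with a net of size $e^{O(r)}$. Then $\log d\asymp r$, and the cost is $\gtrsim\min\{T^2,\log d/\log(2T)\}$.

## V. Preserving Arbitrary Statistics

The block channels in [1] hide a randomized response among $k$ symbols. Fixed blocks erase all differences between inputs in the same block. We instead draw the other symbols at random from $\mu$, which works for every mechanism and preserves every statistic.

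**Proposition 13.** Let $M$ be $\varepsilon$-LDP. Let $K$ draw $Y_1,\dots,Y_k$ independently from $\mu$ and, with probability $1/2$, overwrite a uniformly chosen entry with $X$. Then $c(K)\le4k$ for every statistic, and

$$\mathrm{RLDP}^{(\alpha)}(K\circ M)\le4\alpha e^\varepsilon/k\qquad\text{for all }\alpha\in[2,\infty).$$

*Proof.* We have $K\mu=\mu^k$. The estimator $\psi=2\sum_j\phi(Y_j)$ is unbiased and has covariance at most $4kI$. Moreover,

$$U_w(y)=\frac12+\frac1{2k}\sum_{j=1}^k\frac{P_w(y_j)}{\mu(y_j)}.$$

Overwriting one entry increases $U_w$ by at most $h:=e^\varepsilon/(2k)$. Therefore, for increasing $F$,

$$\mathbb E[U_wF(U_w)]=\mathbb E_{KP_w}F(U_w)\le\mathbb E F(U_w+h),$$

and the reverse inequality holds for decreasing $F$. Also $U_w+h\le(1+2h)U_w$, because $U_w\ge1/2$. For integers $p\ge1$, the choices $F(z)=z^{p-1}$ and $F(z)=z^{-p}$ give

$$\mathbb E U_w^p\le(1+2h)^{p-1}\mathbb E U_w^{p-1},\qquad\mathbb E U_w^{-p}\le(1+2h)^p\,\mathbb E U_w^{-(p-1)}.$$

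By induction, $\mathbb E U_w^p\le e^{hp(p-1)}$ and $\mathbb E U_w^{-p}\le e^{hp(p+1)}$.

For integer $\alpha\ge2$, Cauchy–Schwarz then gives $\mathbb E[U_w^\alpha U_{w'}^{1-\alpha}]\le e^{h(2\alpha-1)^2}$. Hence $D_\alpha(KP_w\|KP_{w'})\le\frac92\alpha h$. For other orders, use monotonicity and $\lceil\alpha\rceil\le\frac32\alpha$. ∎

## VI. The Cost of Privacy Amplification for RLDP

We now show that the three channels above suffice at every order.

**Theorem 14.** Let $\varepsilon\ge3$, $0<\varepsilon'\le1$ and $\alpha\in[2,\infty]$. Then

$$c^*_{\alpha,\omega}(\varepsilon,\varepsilon')\asymp\begin{cases}\min\{\alpha\varepsilon/\varepsilon',\ T^2\},&\text{if }\omega\equiv1,\\[2pt]\min\{\alpha T,\ T^2\},&\text{if }\sup\omega=\infty.\end{cases}$$

The implied constants do not depend on $\alpha$, $\omega$, $\varepsilon$ or $\varepsilon'$.

*Proof.* Theorem 5 settles $\alpha=\infty$ and gives the upper bound $T^2$ at every order. The other upper bounds follow from Corollary 9 and from Proposition 13 with $k=\lceil4\alpha e^\varepsilon/\varepsilon'\rceil$. The lower bounds are proved in Appendix B. ∎

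**Remark 15.** A bounded profile reduces to $\omega\equiv1$ by rescaling. At a fixed order, there is therefore no tail profile whose worst-case cost lies between linear and exponential in $\varepsilon$. Even a profile growing like $\log\log\|u\|$ is as costly as having no tail assumption.

**Example 16 (Mean estimation).** Let $\mathcal W$ lie in the unit ball of $\mathbb R^r$, and let $1\le\varepsilon\le r$. The optimal mean squared error per report over the ball under $\varepsilon$-LDP is of order $r/\varepsilon$ [20], [21]. Consider any $\varepsilon$-LDP mechanism with an unbiased estimator $\hat w(X)$ such that

$$\phi=\sqrt{\varepsilon/A}\,(\hat w-\mathbb E\hat w)$$

is sub-Gaussian under one reference distribution. A constant $A$ corresponds to the optimal scale.

For any $0<\rho\le\varepsilon$, take $\theta^2=\rho/(6\varepsilon)$. By Corollary 9, the processed system satisfies $\mathrm{RLDP}^{(\alpha)}\le\alpha\rho$ at all orders. By (6), its unbiased estimator $\mathbb E\hat w+\sqrt{A/\varepsilon}\,\psi$ has mean squared error at most

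$$\frac{AC_0^2}\varepsilon\Big(\frac{6r\varepsilon}\rho+r+4\varepsilon\Big)\le11C_0^2A\,\frac r\rho$$

at every input. The Gaussian mechanism on the unit ball with the same guarantee has error $2r/\rho$, and it needs the raw data. Thus every such deployment can be post-processed to match the Gaussian mechanism within a factor $O(A)$, at every level $\rho\le\varepsilon$.

These results show when the repair proposed in [1] can be guaranteed to be cheap. Sub-Gaussian statistics and a Rényi target give a cost linear in $\varepsilon$. Dropping either condition makes the dimension-free cost exponential. The lower bounds are worst-case statements, so particular mechanisms can do better.

The main question left open is computational. Lemma 7 guarantees a lift for every sub-Gaussian statistic, but we give no efficient method for sampling it when the report alphabet is exponentially large and unstructured.

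## Appendix A: Proof of Lemma 7

We follow the tensorization argument used by van Handel [11], who credits it to J. Liu. Talagrand's comparison theorem [12] gives a universal $C_0$ such that

$$\mathbb E\max_{a\in\mathcal A}\langle a,\xi\rangle\le C_0\,\mathbb E\max_{a\in\mathcal A}\langle a,G\rangle$$

for every finite set $\mathcal A$, whenever $\mathbb E e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}$ for all $u$ and $G$ is standard Gaussian.

Let $F:\mathbb R^r\to\mathbb R$ be convex. For each $x$, choose an affine minorant $\ell_x$ of $F$ with $\ell_x(\phi(x))=F(\phi(x))$. Let $\mathcal T_n\subseteq\mathcal X^n$ be a type class with counts $n\mu(x)+O(1)$. Draw independent $X_j\sim\mu$ and $G_j\sim\gamma$ for $1\le j\le n$.

The sequence $(X_j)$ can be moved into $\mathcal T_n$ by changing $O(\sqrt n)$ entries in expectation. Hence

$$\begin{aligned}n\,\mathbb E F(\phi(X))-O(\sqrt n)&\le\mathbb E\max_{x^n\in\mathcal T_n}\sum_j\ell_{x_j}(\phi(X_j))\\&\le\mathbb E\max_{x^n\in\mathcal T_n}\sum_j\ell_{x_j}(C_0G_j)\le n\,\mathbb E F(C_0G_1).\end{aligned}$$

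The middle step is Talagrand's theorem for the concatenated vector $(\phi(X_j))_j$. It applies because the constant terms of the $\ell_{x_j}$ have the same sum throughout $\mathcal T_n$.

Dividing by $n$ and letting $n\to\infty$ shows that $\phi(X)$ is dominated by $C_0G$ in the convex order. By Strassen's theorem [22], such domination yields a coupling with $\mathbb E[C_0G\mid\phi(X)]=\phi(X)$. Let $\Lambda(\cdot|x)$ be the law of $G$ given $\phi(X)=\phi(x)$. ∎

## Appendix B: Proof of the Lower Bounds in Theorem 14

Let $2\le\alpha<\infty$, and suppose that $\mathrm{RLDP}^{(\alpha)}(K\circ M)\le\varepsilon'\le1$. Let $\Pi$ be a prior on $\mathcal W$ with $\sum_w\Pi(w)P_w=\mu$. The following lemma limits how much a small change of the prior can raise the likelihood of an output.

**Lemma 17.** Let $s_0\ge1$ and $g(y)\ge0$. Suppose that, for every $y$ and every $s\in(0,s_0]$, some prior $\Pi'$ satisfies

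$$D_2(\Pi'\|\Pi)\le s^2,\qquad\sum_w\Pi'(w)U_w(y)\ge1+s\,g(y)-\varepsilon'.$$

Then $\mathbb E g^2\lesssim\varepsilon'/\alpha+\varepsilon'^2/s_0^2$.

*Proof.* Let $R(y):=(\sum_w\Pi(w)U_w(y)^\alpha)^{1/\alpha}$. Since $\sum_w\Pi(w)U_w=1$, we have $R\ge1$. By (1) for $K\circ M$, the variable $\xi:=e^{-\varepsilon'}R$ satisfies $\mathbb E\xi^\alpha\le1$. It also satisfies $\xi\ge1-\varepsilon'$. Taking expectations in

$$\xi^\alpha\ge1+\alpha(\xi-1)+\tfrac12\alpha(\alpha-1)(\xi-1)_+^2$$

gives $\mathbb E(\xi-1)_+^2\le4\varepsilon'/\alpha$.

Put $\Delta:=R-1+\varepsilon'>0$. Jensen's inequality and the bound $\Delta\le3\varepsilon'+e(\xi-1)_+$ yield

$$\mathbb E\Delta\le3\varepsilon',\qquad\mathbb E\Delta^2\lesssim\varepsilon'^2+\varepsilon'/\alpha.\tag{10}$$

Since $\alpha/(\alpha-1)\le2$, Hölder's inequality gives $\sum_w\Pi'(w)U_w\le R\,e^{s^2/\alpha}$. Hence $sg\le(1+\Delta)e^{s^2/\alpha}-1$. Choose $s^2=\min\{s_0^2,\alpha\Delta/(1+\Delta)\}$. As $e^z\le1+2z$ on $[0,1]$, we obtain $sg\le3\Delta$. Therefore

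$$g^2\le9\Delta^2/s_0^2+9\Delta(1+\Delta)/\alpha,$$

and (10) completes the proof. ∎

### A. Sub-Gaussian Statistics

Let $L=e^\varepsilon>20$. Let $\bar\Phi$ be the standard Gaussian tail function, and define $t>1$ by $\bar\Phi(t)=1/L$. Take $\mathcal W=\mathcal X=\{\pm1\}^r$, with $\Pi$ and $\mu$ uniform, $\phi(x)=x$, and

$$P_w(x)\propto1+(L-1)\mathbf 1\{\langle w,x\rangle\ge t\sqrt r\}.$$

The normalizing constant does not depend on $w$, so the mechanism is $\varepsilon$-LDP. For large $r$, the average of $w_iP_w$ over $w$ is a positive multiple of $x_i\mu$. Hence Lemma 3 applies.

Define

$$F(v):=\frac{1+(L-1)\bar\Phi(t-v)}{2-1/L}.$$

Then $F(0)=1$, and the standard bounds on Mills' ratio give $a:=F'(0)\asymp\sqrt\varepsilon$. Since $t>1$, we also have $a\le L/7$. The function $F$ is convex on $(-\infty,t]$, and $F\ge L/4\ge1+L/5$ on $[t,\infty)$. Therefore

$$F(v)\ge1+av\qquad\text{for all }v\le s_0:=L/(5a),\tag{11}$$

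where $s_0\ge1$.

Fix $s\le s_0$ and an output $y$ with $\|b\|\ge s_0$, where $b=b(y)$. Under $\Pi'$, let the coordinates $w_i$ be independent with means $sb_i/\|b\|\in[-1,1]$. Then

$$D_2(\Pi'\|\Pi)=\sum_i\log\big(1+s^2b_i^2/\|b\|^2\big)\le s^2.$$

For each $x$, the variable $\langle w,x\rangle/\sqrt r$ has variance $1-s^2/r$ and mean

$$v_x=\frac{s\langle b,x\rangle}{\|b\|\sqrt r}\in[-s_0,s_0].$$

By the Berry–Esseen theorem, $\mathbb E_{\Pi'}P_w(x)/\mu(x)=F(v_x)+o(1)$ as $r\to\infty$, uniformly in $x$, $b$ and $s$. Take $r$ so large that the error is at most $\varepsilon'$. Averaging over $\pi_y$ and using (11), we get

$$\sum_w\Pi'(w)U_w(y)\ge1+s\,a\|b\|/\sqrt r-\varepsilon'.$$

Thus Lemma 17 applies with $g=a\|b\|/\sqrt r$ on these outputs. On all other outputs, take $g=0$ and $\Pi'=\Pi$. It follows that

$$\frac{\mathbb E\|b\|^2}r\lesssim\frac{\varepsilon'}{\alpha\varepsilon}+\frac{\varepsilon'^2}{L^2}+\frac{s_0^2}r.$$

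For large $r$, Lemma 3 gives $c(K)\gtrsim\min\{\alpha\varepsilon/\varepsilon',T^2\}$. ∎

### B. Unbounded Tail Profiles

**Construction of the statistic.** Let $\delta=T^{-4}$ and $N=\lceil e^{\delta r}\rceil$, with $r$ large. There exist $v_1,\dots,v_N\in\{\pm1\}^r$ such that

$$|\langle v_i,v_j\rangle|\le3\sqrt\delta\,r\qquad\text{for all }i\ne j,\tag{12}$$

$$\Big\|\sum_{i\in J}v_i\Big\|^2\le m\Big(2r+8m\log\frac{eN}m\Big)\qquad\text{whenever }|J|=m\ge1.\tag{13}$$

To see this, draw the vectors independently and uniformly. By Hoeffding's inequality, (12) fails with probability at most $N^2e^{-9\delta r/2}$. For fixed $J$, we have $\mathbb E\exp(\|\sum_{J}v_i\|^2/(4m))\le2^{r/2}$. So (13) fails for $J$ with probability at most $(2/e)^{r/2}(eN/m)^{-2m}$. There are at most $(eN/m)^m$ sets of size $m$, and the total failure probability tends to zero.

Let $u$ be a unit vector, and suppose that exactly $m\ge1$ indices satisfy $\langle u,v_i\rangle\ge t>0$. Then (13) gives $t^2\le2r/m+8\log(eN/m)$. Hence $m\le4r/t^2$ or $m/N\le e^{1-t^2/16}$. The second alternative always holds for $t\le4$, so

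$$m/N\le e^{1-t^2/16}+(r/N)\mathbf 1\{t\le\sqrt r\}.$$

Let $\mu$ be uniform on $\mathcal X=\{1,\dots,N\}\times\{\pm1\}$, and put $V(i,\sigma)=\sigma\langle u,v_i\rangle$. For $0\le z\le\delta\sqrt r/2$, symmetry and $\sinh(zt)\le zte^{zt}$ give

$$\begin{aligned}\mathbb E e^{zV}&\le1+z^2\int_0^\infty te^{zt}\mu(|V|\ge t)\,dt\\&\le1+z^2\big(32e\cdot e^{8z^2}+r^2e^{-\delta r/2}\big)\le e^{96z^2}.\end{aligned}$$

Here we used $zt\le8z^2+t^2/32$ and took $r$ large.

Define $\phi(i,\sigma)=\sigma v_i/14$. For all vectors $u$ with $\|u\|\le7\delta\sqrt r$, the last display gives $\log\mathbb E e^{\langle u,\phi\rangle}\le\|u\|^2/2$. In particular, $\phi$ is a statistic. For larger $u$,

$$\log\mathbb E e^{\langle u,\phi\rangle}\le\|u\|\sqrt r/14\le\|u\|^2/(98\delta).$$

Since $\omega$ is unbounded, we can take $r$ so large that $\omega(7\delta\sqrt r)\ge1/\delta$. Then $\phi$ has profile $\omega$.

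**Construction of the mechanism.** Now let $L=e^\varepsilon/2$ and $\beta=1/L$. The inputs are the subsets $S\subseteq\mathcal X$, and $\Pi$ includes each symbol independently with probability $\beta$. If $\mu(S)\in[\beta/2,2\beta]$, set

$$\frac{P_S(x)}{\mu(x)}=\frac{1+(L-1)\mathbf 1_S(x)}{1+(L-1)\mu(S)}.$$

Otherwise, set $P_S=\mu$. The denominators vary by a factor of at most two. All densities therefore lie in an interval whose endpoints have ratio at most $2L$, and the mechanism is $\varepsilon$-LDP.

By symmetry, the rows average to $\mu$ under $\Pi$. Exchanging one element of $S$ shows that the rows span every signed measure of total mass zero. Hence Lemma 3 applies.

**The converse.** Fix $y$ and $s\le s_0:=\sqrt{L-1}$. Let $\Pi'$ include each symbol $x$ independently with probability

$$q_x=\beta+s\sqrt{\beta(1-\beta)}\,\frac{\pi_y(x)}{\|\pi_y\|}\le1.$$

Then

$$D_2(\Pi'\|\Pi)=\sum_x\log\Big(1+\frac{(q_x-\beta)^2}{\beta(1-\beta)}\Big)\le s^2.$$

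Under $\Pi'$, the variable $\mu(S)$ has mean within $(2N)^{-1/2}$ of $\beta$ and variance at most $1/(2N)$. The densities are bounded by $L$. Thus, uniformly in $\pi_y$ and $s$, as $r\to\infty$,

$$\sum_S\Pi'(S)U_S(y)=\frac{1+(L-1)\sum_x\pi_y(x)q_x}{1+(L-1)\beta}+o(1)=1+s\,g(y)+o(1),$$

where

$$g(y)=\frac{(L-1)\sqrt{\beta(1-\beta)}}{1+(L-1)\beta}\,\|\pi_y\|\asymp\sqrt L\,\|\pi_y\|.$$

For large $r$, Lemma 17 therefore gives

$$\mathbb E\|\pi_Y\|^2\lesssim\frac{\varepsilon'}{\alpha L}+\frac{\varepsilon'^2}{L^2}\asymp\frac1{\alpha T}+\frac1{T^2}.$$

Finally, $14\,b(y)=\sum_i\big(\pi_y(i,1)-\pi_y(i,-1)\big)v_i$. By (12),

$$196\,\|b(y)\|^2\le r\big(\|\pi_y\|^2+3\sqrt\delta\big).$$

Since $\|\phi\|^2=r/196$ and $\sqrt\delta=T^{-2}$, Lemma 3 yields $c(K)\gtrsim\min\{\alpha T,T^2\}$. ∎
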